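# The Memory Needed to Outperform Hierarchical Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to constant factors, how many bits an online predictor must keep to compete in log-loss with exact hierarchical Gaussian kernel density estimators (KDEs). The data form an arbitrary sequence, fixed in advance, in a cube of fixed dimension $d$. The half-side of the cube is $L$ times the smallest bandwidth, with $L$ large. We prove that every predictor with at most $cL^{d+1}$ bits has linear worst-case regret, even against a single KDE. Conversely, a randomized predictor with $CL^{d+1}$ bits has bounded, and eventually negative, expected regret against the best tree partition with the best region-specific constant bandwidths. This holds if no leaf is narrower than the smallest bandwidth and there are at most $L$ candidate bandwidths. Under the same conditions, asymptotic regret $\varepsilon\le L^{-5d}$ per round takes $\Theta(L^d\min\{L,\log(1/\varepsilon)\})$ bits. Thus, beating a KDE takes less memory than approximating it accurately. The upper bound counts only the bits carried between rounds. Its additive constant is very large, and we make no claim on running time.**

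***Index Terms*—Online, kernel density estimation, finite memory, lower bounds, regret analysis.**

## I. Introduction

An online anomaly detector typically assigns a density to each new instance and raises an alarm when this density is small. Kerpicci, Ozkan and Kozat [1] obtain the density from a binary partitioning tree whose regions run Gaussian KDEs with their own bandwidths. Their method stores no instances, and its log-loss regret against the best partition does not grow with the data length $T$.

The first property comes from replacing each KDE with a random Fourier feature approximation [2]. The second is then proved by context tree weighting [3], against these same approximations. We ask whether both properties can hold when the competitors are the *exact* KDEs, which remember the whole stream, and how much memory this takes.

One might expect bounded regret to require ever finer approximations, and hence unbounded memory. We show that it does not. Up to constants, there is a single threshold at $L^{d+1}$ bits, where $L$ is the half-side of the domain measured in smallest bandwidths. Below the threshold, the regret grows linearly. Above it, under the mild conditions of Section II, the regret tends to $-\infty$ linearly on every sequence.

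The exponent has a simple heuristic explanation. A KDE is hard to beat only while the data resemble samples from that KDE. Under such feedback, a Fourier mode that the kernel multiplies by $\lambda$ decays like $t^{\lambda-1}$, so its accumulated effect on the loss scales like $t^{2\lambda-1}$. Only the order of $L^d$ modes with $\lambda>1/2$ gain importance over time. The feedback also pushes mass out of the domain once time has grown by a factor $e^{\Theta(L)}$. Hence, each of these modes needs order $L$ bits. The main difficulty is to make this picture valid for arbitrary sequences, which cannot be linearized around a fixed density.

### A. Related Work

Small-space KDE methods aim at approximation. Examples are coresets [4] and hashing sketches [5], and recent streaming space bounds for kernel densities and their statistics appear in [6], [7]. The cost of approximation is tied to the metric entropy of Gaussian mixtures [8], [9]. Lower bounds of this type do not apply to our problem, since a predictor need not resemble its competitor. In fact, our predictor uses less memory than approximation at a comparable accuracy requires.

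Finite-state prediction of individual sequences is studied in [10], [11], with constant predictors as the basic competitors; see also the survey [12]. Low-memory algorithms for expert advice [13] receive the losses of the experts for free. In our problem, computing the loss of even one expert is what consumes the memory. To our knowledge, no memory–regret characterization was known for KDE competitors.

We borrow several ideas. A KDE fed with its own samples is a measure-valued Pólya urn [14]; see [15] for its use in predictive inference. The threshold $\lambda=1/2$ is the classical one for urns and multitype branching processes [16]. Lemma 4 adapts Maurey's sampling argument [17]. Lemma 5 is a finite-state form of the known principle that every sequence looks stationary at a random time scale [18], [19], [20].

### B. Contributions

For fixed $d$ and large $L$, we prove the following.

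- Asymptotic regret $\varepsilon\in[0,L^{-5d}]$ per round requires $\Omega(L^d\min\{L,\log(1/\varepsilon)\})$ bits, even with a free clock and a free random seed (Theorem 1).
- A randomized predictor with neither resource attains this bound against the whole hierarchical class, provided that no leaf is narrower than the smallest bandwidth and there are at most $L$ bandwidths (Theorem 2). Within these limits, the tree and the bandwidth search cost only a constant factor in memory.
- For $e^{-L}\le\varepsilon\le L^{-5d}$, this memory is smaller by a factor of order at least $\log^{d/2}(1/\varepsilon)$ than the memory needed to approximate one KDE within $\varepsilon$ in $L^1$.

### C. Organization

Section II defines the problem, and Section III proves the lower bound. Section IV builds a small dictionary of densities for one region. Section V extends it to the tree and turns it into a predictor. Section VI concludes.

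## II. Problem Description

We observe $x_1,x_2,\ldots$ in a cube $S\subset\mathbb R^d$ and are given a finite bandwidth set $\mathbb G$. We choose units so that $\min\mathbb G=1$ and $S=[-L,L]^d$. As in [1], a depth-$D$ binary tree halves the coordinates in cyclic order, and each pruning defines a partition $\mathcal P$ of $S$.

Let $\varphi_v$ be the centered Gaussian density with covariance $vI$. A competitor consists of a partition $\mathcal P$ and a bandwidth $\delta_\theta\in\mathbb G$, constant in time, for each region $\theta\in\mathcal P$. It predicts

$$
\hat f_t^{\mathcal P,\delta}(x)=\frac1{t-1}\sum_{r<t:\,x_r\in\theta}\varphi_{\delta_\theta^2}(x-x_r),\qquad x\in\theta. \tag{1}
$$

At the first visit to a region, we set this value to $1$.

A *$B$-bit predictor* has at most $2^B$ states, each labeled with a probability density on $S$. Its initial state may be random. At time $t$, it outputs the density $q_t$ of its state and observes $x_t$. It then draws its next state from a distribution that depends only on the current state and $x_t$. As usual for finite-state machines [12], the fixed transition and output rules are not counted as memory. The regret on a fixed sequence is

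$$
R(T)=\mathbb E\sum_{t=1}^T-\log q_t(x_t)-\min_{\mathcal P,\delta}\sum_{t=1}^T-\log\hat f_t^{\mathcal P,\delta}(x_t).
$$

Let $B^*(\varepsilon)$ be the least $B$ for which some $B$-bit predictor satisfies

$$
\limsup_{T\to\infty}\ \sup_{x_1,\ldots,x_T\in S}R(T)/T\le\varepsilon .
$$

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. We assume that $L$ exceeds a constant depending only on $d$. The upper bound also uses the condition

$$
\text{every side of every leaf is at least }1,\qquad |\mathbb G|\le L. \tag{2}
$$

We write $G_v$ for convolution with $\varphi_v$, with $G_0$ the identity, and we put $K=G_1$. The Markov semigroup

$$
\Pi_\tau=e^{\tau(K-I)}=\sum_{k\ge0}e^{-\tau}\frac{\tau^k}{k!}G_k
$$

describes a KDE fed with its own predictions, in the sense that

$$
\mu_s=\Pi_{\log(s/s_0)}\,p\quad\Longrightarrow\quad \frac{d}{ds}(s\mu_s)=K\mu_s\qquad(s\ge s_0). \tag{3}
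$$

For nonnegative functions, $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ is the squared Hellinger distance. The metric $H$ does not increase under Markov kernels. Its square is jointly convex and homogeneous, hence subadditive, and

$$
H^2(p,q)\le\int\frac{(p-q)^2}{p+q}\le2H^2(p,q).
$$

## III. The Memory Lower Bound

We write a random message into a short initial part of the stream and let the feedback (3) amplify its importance. Let

$$
\Omega=\Big\{\omega\in\tfrac{2\pi}L\{1,2,\ldots\}^d:\ |\omega|\le\tfrac12\Big\},\qquad N=|\Omega|=\Theta(L^d).
$$

For $\alpha\in[-1,1]^\Omega$, define the probability density

$$
p_\alpha(x)=L^{-d}\Big(1+\frac1{2N}\sum_{\omega\in\Omega}\alpha_\omega\cos(\omega\cdot x)\Big),\qquad x\in[-L/2,L/2]^d .
$$

Orthogonality gives $\int p_\alpha(x)\cos(\omega\cdot x)\,dx=\alpha_\omega/(4N)$.

Fix $\tau>0$ and put $s_0=e^{-\tau}$. Let $\nu_s=p_\alpha$ for $0<s\le s_0$, and let $\nu_s=K\Pi_{\log(s/s_0)}p_\alpha$ for $s_0<s\le1$. Write $\mu_s=s^{-1}\int_0^s\nu_r\,dr$ and $\lambda_\omega=e^{-|\omega|^2/2}\ge7/8$. For $s>s_0$, equation (3) gives $\nu_s=K\mu_s$, and

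$$
\int\nu_s(x)\cos(\omega\cdot x)\,dx=\lambda_\omega(s/s_0)^{\lambda_\omega-1}\frac{\alpha_\omega}{4N}. \tag{4}
$$

Let $\tilde\nu_s$ be obtained from $\nu_s$ by spreading its mass outside $S$ uniformly over $S$. We draw $\alpha$ uniformly, and then draw $x_t\sim\tilde\nu_{t/T}$ independently for $t\le T$.

**Theorem 1.** *Let $5d\log L\le\tau\le L/5$ and $B\le N\tau/8$. For every $B$-bit predictor and all sufficiently large $T$, some sequence in $S$ gives $R(T)\ge2e^{-\tau}T$. The competitor can be taken to be the unpartitioned KDE with bandwidth $1$. The result holds even if the predictor's rules depend on $t$ and on a random seed independent of the data.*

*Proof of Theorem 1.* Let $\hat f_t$ be this KDE. Given $\alpha$, the point $x_t$ is independent of $(q_t,\hat f_t)$. The expected regret on our random sequence is therefore at least

$$
\sum_{t\le T}\mathbb E\,\mathrm{KL}(\tilde\nu_{t/T}\Vert q_t)-\sum_{t\le T}\mathbb E\,\mathrm{KL}(\tilde\nu_{t/T}\Vert\hat f_t). \tag{5}
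$$

We first bound the mass outside $S$. For $s>s_0$, each coordinate $Z$ of the displacement under $K\Pi_{\log(s/s_0)}$ satisfies $\mathbb Ee^{\pm Z}\le e^{1/2}\exp(\tau(e^{1/2}-1))\le2e^\tau$. Hence, for all $s$,

$$
\nu_s(S^c)\le\beta:=4d\,e^{\tau-L/2},\qquad \|\tilde\nu_s-\nu_s\|_1\le2\beta .
$$

Next, consider the second sum in (5). Put $\tilde\mu_s=s^{-1}\int_0^s\tilde\nu_r\,dr$. The map $s\mapsto\tilde\nu_s$ is piecewise continuous in $L^1$. By the law of large numbers, $\hat f_{\lceil sT\rceil}\to K\tilde\mu_s$ uniformly on $S$, in probability. Since $e^{-CL^2}\le\hat f_t\le1$ on $S$, the second sum divided by $T$ converges to $\mathbb E\int_0^1\mathrm{KL}(\tilde\nu_s\Vert K\tilde\mu_s)\,ds$.

For $s\le s_0$, the integrand is at most $C$, since $Kp_\alpha\ge c\,p_\alpha$. For $s>s_0$, we have $\|\tilde\nu_s-K\tilde\mu_s\|_1\le4\beta$. The inequality $a\log(a/b)\le(a-b)_+(1+\log_+(a/b))$ then bounds the integrand by $CL^2\beta$. Thus, the limit is at most $Ce^{-\tau}+CL^2\beta\le Ce^{-\tau}$, where we used $\tau\le L/5$.

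Finally, consider the first sum. Fix the seed and a time $t\ge T/2$, and put $s=t/T$. The coefficient $\kappa_\omega$ of $\alpha_\omega$ in (4) is at least $e^{-\tau/8}/(5N)$. The vector with entries $\kappa_\omega^{-1}\int q_t(x)\cos(\omega\cdot x)\,dx$ has at most $2^B$ possible values. The probability that $\alpha$ lies within sup-distance $r=e^{-\tau/8}/2$ of one of them is at most $2^Br^N\le1/2$. Outside this event,

$$
\|\tilde\nu_s-q_t\|_1\ge\frac{e^{-\tau/4}}{10N}-2\beta\ge\frac{e^{-\tau/4}}{20N}.
$$

By Pinsker's inequality, the first sum is at least $cN^{-2}e^{-\tau/2}T$.

Since $e^{\tau/2}/N^2\ge cL^{d/2}$, the difference (5) exceeds $2e^{-\tau}T$ for large $L$ and $T$. Some realization of the sequence attains this value. □

Taking $\tau=\min\{L/5,\log(1/\varepsilon)\}$ gives

$$
B^*(\varepsilon)\ge cL^d\min\{L,\log(1/\varepsilon)\},\qquad0\le\varepsilon\le L^{-5d}. \tag{6}
$$

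**Remark:** Consider any implementation of [1] that uses $m$ random features and $w$-bit words, and that outputs densities. It stores $O(2^D|\mathbb G|mw)$ bits. Sublinear regret against the exact KDEs therefore requires $2^D|\mathbb G|mw\ge cL^{d+1}$.

**Remark:** A standard packing argument shows that approximation costs more than (6). Let $e^{-L}\le\varepsilon\le L^{-5d}$, and enlarge $\Omega$ by allowing $|\omega|^2\le\frac12\log(1/\varepsilon)$. Then $N=\Theta(L^d\log^{d/2}(1/\varepsilon))$ and $\lambda_\omega\ge\varepsilon^{1/4}$. Restrict $\alpha$ to a grid of mesh $\varepsilon^{1/4}$. The densities $Kp_\alpha$ are $L^1$ limits of KDEs, and their pairwise distances in $L^1(S)$ are at least $\varepsilon^{1/2}/(4N)-Ce^{-L^2/8}\ge3\varepsilon$. Describing every KDE within $\varepsilon$ thus takes at least $cL^d\log^{d/2+1}(1/\varepsilon)$ bits. A predictor that matches (6) cannot be such an approximation.

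## IV. A Small Dictionary for One Region

We now construct a dictionary of densities whose best element, chosen anew on each short block of data, outperforms the KDE. The dictionary approximates the KDE well only when the recent data agree with it. When they disagree, the disagreement yields a gain that pays for the approximation error.

In this section, $L\ge L_1(d)$ and $\ell\ge\log L$ are arbitrary. We work on the torus $\mathbb T=\mathbb R^d/(4L\mathbb Z)^d$, of volume $V=(4L)^d$, and periodize all kernels. This only increases the KDE on $S$. We put $\eta=e^{-\ell}/V$, so that $\eta\ge e^{-C\ell}$.

A *path* is a family $(\nu_t)_{0<t\le T}$ of probability measures on $S$ that is piecewise constant with finitely many pieces. Its running average, KDE and *discrepancy* are

$$
\mu_t=\frac1t\int_0^t\nu_r\,dr,\qquad f_t=K\mu_t,\qquad\Delta_t=H^2(G_{1/4}\nu_t,G_{1/4}f_t).
$$

### A. The Discrepancy Cannot Vanish

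**Lemma 1.** *Every path satisfies $\int_0^T\Delta_t\,dt\ge ce^{-20L}T$.*

*Proof of Lemma 1.* Let $\psi(x)$ be the exponential of the first coordinate of $x\in[-2L,2L)^d$, extended periodically. Periodization affects only Gaussian displacements of length at least $L$. Hence, uniformly on $S$ and for $v\in\{1/4,5/4\}$, we have $G_v\psi=(e^{v/2}+o(1))\psi$ as $L\to\infty$, and $G_v(\psi^2)\le Ce^{2L}$.

Put $m(t)=\int\psi\,G_{1/4}\mu_t$. Then $e^{-L}/2\le m(t)\le2e^L$ and $\int\psi\,G_{1/4}f_t\ge\frac32m(t)$. By Cauchy–Schwarz,

$$
tm'(t)=\int\psi\,G_{1/4}\nu_t-m(t)\ge\tfrac12m(t)-Ce^L\sqrt{\Delta_t}.
$$

Thus $(t^{-1/2}m)'\ge-Ce^Lt^{-3/2}\sqrt{\Delta_t}$. Integrating from $Te^{-6L}$ to $T$ gives

$$
1\le\tfrac12e^{2L}-2e^L\le Ce^{10L}\,\frac1T\int_0^T\sqrt{\Delta_t}\,dt .
$$

Jensen's inequality completes the proof. □

### B. Encoding at One Time Scale

Put $P_\tau=G_{1/4}\Pi_\tau$. For a large constant $\tau_*$ to be chosen later, let $\rho(\tau)=e^{-0.9\max\{\tau,\tau_*\}}$.

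**Lemma 2.** *Let $\tau_*\ge C$ and $\tau\ge0$. There is a set $\mathcal C_\tau$ of functions with $\log|\mathcal C_\tau|\le C(\tau_*)L^d(1+\tau+\log\ell)$ and the following property. For every signed measure $\sigma$ with $|\sigma|(\mathbb T)\le2$, some $F\in\mathcal C_\tau$ satisfies*

$$
|F-P_\tau\sigma|\le\rho(\tau)\,(P_\tau|\sigma|+\eta)\quad\text{everywhere}.
$$

*Proof of Lemma 2.* Write $\rho=\rho(\tau)$ and $P_\tau=\sum_k\pi_kG_{k+1/4}$, where $\pi_k$ are the Poisson weights. Let $k_0=0$ if $\tau<\tau_*$, and let $k_0=\lceil\tau/100\rceil$ otherwise.

First, we discard the terms with $k<k_0$, which exist only if $\tau\ge\tau_*$. By the Chernoff bound, their total weight is at most $e^{-\tau}(100e)^{\tau/100}\le e^{-0.94\tau}$. For each such $k$, we have $\varphi_{k+1/4}\le C\tau^{d/2}\varphi_{\lfloor\tau\rfloor+1/4}$, while $\pi_{\lfloor\tau\rfloor}\ge c\tau^{-1/2}$. The error is therefore at most

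$$
C\tau^{(d+1)/2}e^{-0.94\tau}P_\tau|\sigma|\le\tfrac\rho4P_\tau|\sigma| .
$$

Second, we write the remaining operator as $G_s\Gamma$ with $s=(k_0+1/4)/2$. Here, $\Gamma$ is a nonnegative combination of Gaussians with variances $s'\ge s$. We discretize on a lattice of spacing $a$, with $4L/a$ an integer. On $\mathbb R^d$, completing the square gives

$$
a^d\sum_{z\in a\mathbb Z^d}\varphi_s(x-z)\varphi_{s'}(z-y)=\varphi_{s+s'}(x-y)\;a^d\sum_{z\in a\mathbb Z^d}\varphi_{v}(z-z_0)
$$

for some $z_0$, where $v=ss'/(s+s')\ge s/2$. For any $v\ge s/2$, Poisson summation yields

$$
\Big|a^d\sum_z\varphi_v(z-z_0)-1\Big|\le\sum_{n\in\mathbb Z^d\setminus\{0\}}e^{-\pi^2s|n|^2/a^2}.
$$

We have $s=1/8$ if $\tau<\tau_*$, and $s\ge\tau/200$ otherwise. The right side is thus at most $\rho/4$ for all $a\le a_*(d,\tau_*)$, and we take $a\in[a_*/2,a_*]$. These relative bounds survive periodization. With $b_z=(\Gamma\sigma)(z)$, the finite sum $a^d\sum_zb_z\varphi_s(\cdot-z)$ is therefore within $\frac\rho4P_\tau|\sigma|$ of $G_s\Gamma\sigma$.

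Third, we round each $b_z$ with error at most $\frac\rho4(|b_z|+\eta)$. Since $|b_z|\le C$, a sign and a uniform grid for $\log(|b_z|+\eta)$ achieve this with $O(\ell/\rho)$ values. By the lattice bounds above, the rounding adds an error of at most $\frac\rho2(P_\tau|\sigma|+\eta)$. There are $V/a^d$ coefficients, which gives the stated size. □

### C. Combining the Time Scales

We encode the half-smoothed average $u_t=G_{1/2}\mu_t+\eta$. The next lemma is the main step. It bounds the encoding error by an arbitrarily small multiple of the discrepancy.

**Lemma 3.** *For each $\lambda\in(0,1/2]$, there is a set $\mathcal V$ of functions with $\log|\mathcal V|\le C(\lambda)L^d\ell$ and the following property. For every path, there are $v_t\in\mathcal V$ with $|u_t-v_t|\le\lambda v_t$ everywhere and*

$$
\int_0^T\chi_t^2\,dt\le\lambda\int_0^T\Delta_t\,dt+Ce^{-\ell}T,\qquad\chi_t^2:=\int\frac{(u_t-v_t)^2}{v_t}.
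$$

*Proof of Lemma 3.* Let $\tau_0=0$ and $\tau_{j+1}=\tau_j+\gamma_j$, where $\gamma_j=1+\tau_j/10$. Let $J$ be the first index with $\tau_J\ge\ell$. The numbers $\rho_j=\rho(\tau_j)$ are nonincreasing. By dominated convergence,

$$
\xi:=\sum_{j\ge0}\rho_je^{0.65\tau_j}\longrightarrow0\qquad\text{as }\tau_*\to\infty .
$$

We assume $\xi\le1/100$. The constants $C$ below do not depend on $\tau_*$.

*1) Forecasts:* Fix $t$, and put $w_r=G_{1/4}\mu_r+\eta$ and $t_j=te^{-\tau_j}$. Define

$$
a_j=w_{t_j},\qquad b_j=\Pi_{\gamma_j}a_{j+1},\qquad u^{(j)}=P_{\tau_j}a_j .
$$

Thus $u^{(j)}$ is the value that $u_t$ would take if the data followed the KDE after time $t_j$. We have $u^{(j)}\ge\eta$, $u^{(0)}=u_t$ and $u^{(j+1)}=P_{\tau_j}b_j$.

Let $E_j=P_{\tau_j}\big[(a_j-b_j)^2/(a_j+b_j)\big]$, so that $\int E_j\le2H^2(a_j,b_j)$. Cauchy–Schwarz gives

$$
P_{\tau_j}|a_j-b_j|\le\sqrt{(u^{(j)}+u^{(j+1)})E_j},\qquad\text{and hence}\qquad\Big|\sqrt{u^{(j)}}-\sqrt{u^{(j+1)}}\Big|\le\sqrt{E_j}. \tag{7}
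$$

*2) The code:* By Lemma 2, we choose $\hat u^{(j)}\in\mathcal C_{\tau_j}$ for $j\le J$, and $\hat d^{(j)}\in\mathcal C_{\tau_j}$ for $j<J$, such that

$$
|\hat u^{(j)}-u^{(j)}|\le2\rho_ju^{(j)},\qquad
|\hat d^{(j)}-(u^{(j)}-u^{(j+1)})|\le\rho_j(P_{\tau_j}|a_j-b_j|+\eta).
$$

For $x\in\mathbb T$, let $i=i(x)$ be the least $j<J$ with $\hat u^{(j+1)}(x)>4\hat u^{(0)}(x)$. Put $i=J$ if there is no such $j$. Define

$$
v_t(x)=\hat u^{(i)}(x)+\sum_{j<i}\hat d^{(j)}(x).
$$

The codewords alone determine $v_t$, and we let $\mathcal V$ consist of all functions obtained in this way. Since $\sum_{j\le J}(1+\tau_j+\log\ell)=O(\ell)$, this set has the required size.

*3) Pointwise error:* The stopping rule gives $u^{(j)}\le8u_t$ for $j\le i$. It also gives $u^{(i+1)}\ge2u_t$ if $i<J$. Telescoping yields

$$
|v_t-u_t|\le16\rho_iu_t+\sum_{j<i}\rho_j(P_{\tau_j}|a_j-b_j|+\eta)\le17\xi u_t. \tag{8}
$$

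This proves the first claim when $\xi$ is small.

If $i<J$, then (7) implies $(\sqrt2-1)\sqrt{u_t}\le\sum_{j\le i}\sqrt{E_j}$. Since the $\rho_j$ are nonincreasing, we get $\rho_i\sqrt{u_t}\le C\sum_{j\le i}\rho_j\sqrt{E_j}$. We insert this bound and (7) into the middle expression of (8). Whether or not $i<J$,

$$
\frac{|v_t-u_t|}{\sqrt{u_t}}\le C\sum_{j<J}\rho_j\sqrt{E_j}+16\rho_J\sqrt{u_t}+\sqrt\eta .
$$

Taking $L^2(\mathbb T)$ norms and using $v_t\ge u_t/2$, we obtain

$$
\chi_t\le C\sum_{j<J}\rho_jH(a_j,b_j)+Ce^{-\ell/2}. \tag{9}
$$

*4) Comparison with the discrepancy:* Fix $s>0$, and let $\bar w_r=\Pi_{\log(r/s)}w_s$ for $r\ge s$. By the definition of $w_r$ and by (3),

$$
rw_r=sw_s+\int_s^r(G_{1/4}\nu_y+\eta)\,dy,\qquad r\bar w_r=sw_s+\int_s^rK\bar w_y\,dy .
$$

Note that $Kw_y=G_{1/4}f_y+\eta$. Subadditivity, the triangle inequality and contraction under $K$ give

$$
rH^2(w_r,\bar w_r)\le\int_s^r\big(2\Delta_y+2H^2(w_y,\bar w_y)\big)\,dy .
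$$

By Gronwall's inequality, $rH^2(w_r,\bar w_r)\le2(r/s)^2\int_s^r\Delta_y\,dy$. With $s=t_{j+1}$ and $r=t_j$, this reads

$$
H^2(a_j,b_j)\le\frac{2e^{2\gamma_j+\tau_j}}t\int_{t_{j+1}}^{t_j}\Delta_y\,dy .
$$

We now integrate over $t$. For fixed $y$, the relevant values of $t$ satisfy $\int dt/t\le\gamma_j\le e^{\gamma_j}$. Therefore,

$$
\int_0^TH^2(a_j,b_j)\,dt\le2e^3e^{1.3\tau_j}\int_0^T\Delta_y\,dy .
$$

Minkowski's inequality applied to (9) gives $\int\chi_t^2\,dt\le C\xi^2\int\Delta_t\,dt+Ce^{-\ell}T$. A sufficiently large $\tau_*=\tau_*(d,\lambda)$ completes the proof. □

### D. Turning Discrepancy into Gain

For a positive function $q$ and a probability measure $\nu$, define the score

$$
\Phi(\nu,q)=\int\log q\,d\nu-\int q+1 .
$$

The normalized density $q/\int q$ has expected logarithm at least $\Phi(\nu,q)$ under $\nu$. For a kernel $W(x,y)\ge0$ with $\int W(x,y)\,dy=1$, we write $\nu W(y)=\int W(x,y)\,\nu(dx)$ and $W\zeta(x)=\int W(x,y)\zeta(y)\,dy$.

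**Lemma 4.** *Let $g$ be positive and continuous, and let $W$ be such a kernel with $0<W\le M$ and $M\ge1$. Put $n=\lceil V\rceil$. For every probability measure $\nu$, there are $y_i\in\mathbb T$ and $\alpha_i\in[-1,1]$ such that $q=g\exp\big(\sum_{i\le n}\alpha_iW(\cdot,y_i)\big)$ satisfies*

$$
\Phi(\nu,q)\ge\Phi(\nu,g)+\frac{H^2(\nu W,gW)}{16M}.
$$

*Proof of Lemma 4.* Put $p=\nu W$, $r=gW$, $\zeta=(p-r)/(p+r)$ and $\gamma=1/(8M)$. Draw the $y_i$ independently and uniformly, and set $\alpha_i=\gamma(V/n)\zeta(y_i)$. Then $\mathbb E\log(q/g)=\gamma W\zeta$. We apply twice the inequality $e^z\le1+z+z^2$, valid for $|z|\le1$, and use $(W|\zeta|)^2\le W(\zeta^2)$. This gives

$$
\mathbb E\frac qg\le\exp\big(\gamma W\zeta+\gamma^2MW(\zeta^2)\big)\le1+\gamma W\zeta+\gamma^2(M+2)W(\zeta^2).
$$

Since $\gamma(M+2)\le1/2$, the expected increase of the score is at least

$$
\gamma\int\zeta(p-r)-\frac\gamma2\int\zeta^2r\ge\frac\gamma2\int\frac{(p-r)^2}{p+r}\ge\frac\gamma2H^2(p,r).
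$$

Some realization attains this value. □

### E. The Dictionary

Every $v_t$ in Lemma 3 satisfies $\eta/2\le v_t\le M_0$ for a constant $M_0(d)\ge1$. For each $v\in\mathcal V$ within these bounds, put $g=G_{1/2}v$ and form the functions

$$
g\exp\Big(\sum_{i\le n}\alpha_i\frac{\varphi_{1/2}(\cdot-y_i)}g\Big),\qquad g\exp\Big(\sum_{i\le n}\alpha_i\varphi_{1/4}(\cdot-y_i)\Big), \tag{10}
$$

with $|\alpha_i|\le M_0$ and $y_i\in\mathbb T$. We have $g\ge\eta/2$ and $n\le e^{C\ell}$. Hence, rounding the parameters to a grid of mesh $e^{-C\ell}$, for a suitable $C$, changes each exponent uniformly by at most $e^{-\ell}$. Let $\mathcal F$ consist of the normalized functions (10) with parameters on this grid.

**Proposition 1.** *For a suitable $\lambda=\lambda(d)$, we have $\log|\mathcal F|\le CL^d\ell$, and $|\log q|\le e^{C\ell}$ for all $q\in\mathcal F$. Moreover, let $x_1,\ldots,x_T\in S$ be divided into consecutive blocks $I$ of length at most $b$. Let $\hat f_t$ be their unpartitioned KDE with bandwidth $1$. Then*

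$$
\sum_I\max_{q\in\mathcal F}\sum_{t\in I}\log q(x_t)\ge\sum_{t=2}^T\log\hat f_t(x_t)+(ce^{-20L}-Ce^{-\ell})T-O_{L,b}(\log(T+1)).
$$

*Proof of Proposition 1.* The first two bounds follow from the construction. For the third, consider any path and fix a time, which we drop from the notation. Put $g=G_{1/2}v$. We apply Lemma 4 to the two kernels

$$
W_1(x,y)=\frac{\varphi_{1/2}(x-y)v(y)}{g(x)},\qquad W_2(x,y)=\varphi_{1/4}(x-y).
$$

To see that $W_1$ is bounded, complete the square and periodize to get

$$
\varphi_{1/2}(x-y)\varphi_{1/2}(y-z)\le\|\varphi_{1/4}\|_\infty\,\varphi_1(x-z).
$$

Integrating against $\mu(dz)+\eta\,dz$ gives $\varphi_{1/2}(x-y)u(y)\le C\,G_{1/2}u(x)$. Since $2u/3\le v\le2u$, we have $W_1\le C$.

Put $p=\nu W_1$, and note that $gW_1=v$. Let $H_1=H(p,v)$ and $H_2=H(G_{1/4}\nu,G_{1/4}g)$. Both functions supplied by Lemma 4 have the form (10). After rounding and normalizing the better one,

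$$
\max_{q\in\mathcal F}\int\log q\,d\nu\ge\Phi(\nu,g)+c_1(H_1^2+H_2^2)-2e^{-\ell}, \tag{11}
$$

where $c_1>0$ depends only on $d$.

Next, we compare $g$ with $f+\eta=G_{1/2}u$. We use $\log z\le z-1$ and the identity $p-v=(\sqrt p-\sqrt v)^2+2\sqrt v(\sqrt p-\sqrt v)$ to obtain

$$
\Phi(\nu,f+\eta)-\Phi(\nu,g)\le\int\frac{u-v}v(p-v)\le\lambda H_1^2+2\chi H_1. \tag{12}
$$

Also, $\Phi(\nu,f+\eta)\ge\int\log f\,d\nu-e^{-\ell}$. The triangle inequality and contraction give $\sqrt\Delta\le H_2+\chi+e^{-\ell/2}$. For $\lambda\le c_1/2$, these facts combine with (11) and (12) to give

$$
\max_{q\in\mathcal F}\int\log\frac q{f_t}\,d\nu_t\ge\frac{c_1}3\Delta_t-\Big(c_1+\frac2{c_1}\Big)\chi_t^2-Ce^{-\ell}.
$$

We choose $\lambda$ so that, in addition, $\lambda(c_1+2/c_1)\le c_1/6$. Lemmas 3 and 1 then yield

$$
\int_0^T\max_{q\in\mathcal F}\int\log\frac q{f_t}\,d\nu_t\,dt\ge(ce^{-20L}-Ce^{-\ell})T. \tag{13}
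$$

Finally, let $\nu_t$ be the empirical distribution of the block containing $\lceil t\rceil$. If $r\ge2$ belongs to that block, then $\mu_t$ is within $O(b/r)$ in total variation of the empirical distribution of $x_1,\ldots,x_{r-1}$. The periodized kernel dominates the Euclidean one and lies between positive constants depending on $L$. Thus, $\log\hat f_r\le\log f_t+O_{L,b}(1/r)$ on $S$. Substitution in (13) proves the claim. □

## V. The Finite-Memory Hierarchical Predictor

### A. Selecting from a Dictionary

We cannot afford one weight for each dictionary element. Instead, we test the elements one after another, at a randomly chosen speed. Let $r_1,\ldots,r_N:S\to[0,1]$ be reward functions, and let $1/\epsilon\ge2$ be an integer. Put

$$
m=\lceil\epsilon^{-2}\log(2N/\epsilon)\rceil,\qquad Z=Nm/\epsilon,\qquad U=4Z/\epsilon^2,\qquad k=NU^2/\epsilon^3 .
$$

**Algorithm 1** Finite-State Selection

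1. Draw a scale $j\in\{0,\ldots,k-1\}$ and a counter modulo $Z$, independently and uniformly. Choose any initial leader.
2. In each round, play the current leader. Then declare a *tick* with probability $U^{-2j-1}$, independently of everything else.
3. At a tick with counter value $0$, clear the scores.
4. At a tick with counter value in $[(i-1)m,im)$ for some $i\le N$, add a Bernoulli variable of mean $r_i(x_t)$ to the score of $i$. After its last test, make $i$ the leader if its score is the best of this cycle.
5. After each tick, advance the counter.

The machine keeps only the scale, the counter, the leader, the best score and the current score. It therefore uses $O(\log(N/\epsilon))$ bits.

For a given $j$, divide time into *short blocks* of length $U^{2j}$ and *long blocks* of length $U^{2j+2}$.

**Lemma 5.** *On every sequence, the expected reward of Algorithm 1 is at least*

$$
\mathbb E_j\sum_{I\text{ long}}\max_i\sum_{t\in I}r_i(x_t)-11\epsilon T-U^{2k}.
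$$

*Proof of Lemma 5.* At a cost of $U^{2k}$, we may assume that $U^{2k}$ divides $T$. For each $i$, consider the means of $r_i$ over the nested blocks that contain a uniformly random time. From coarse to fine, they form a martingale in $[0,1]$, so their expected squared increments sum to at most $1$.

Call a long block *good* if, for every $i$, the mean on each of its $U^2$ short blocks is within $\epsilon$ of its own mean. By Markov's inequality and a union bound, the fraction of long blocks that are not good, averaged over $j$, is at most $NU^2/(k\epsilon^2)=\epsilon$.

Fix $j$, a good long block, and a short block $I'$ in it that lies beyond its first $\epsilon$-fraction. Consider the following events.

- There is no tick in $I'$. This fails with probability at most $1/U$.
- The long block contains at least $Z$ ticks before $I'$. Their expected number is at least $4Z/\epsilon$, so by Chebyshev's inequality this fails with probability at most $\epsilon$.
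- None of the last $Z$ ticks before $I'$ shares its short block with another tick. Scanning backward in time shows that this fails with probability at most $Z/U$.
- The counter is at least $Nm$ at the start of $I'$. This fails with probability $\epsilon$.

All four hold with probability at least $1-3\epsilon$. They depend only on the initial counter and the numbers of ticks in the short blocks. Given these quantities and the four events, the test times of the current cycle are independent and uniform in their short blocks.

By Hoeffding's inequality, with conditional probability at least $1-\epsilon$, every score divided by $m$ is within $2\epsilon$ of the corresponding long-block mean. The leader's long-block mean is then within $4\epsilon$ of the best one. Its mean on $I'$ is smaller by at most another $\epsilon$. The five losses per round sum to $(1+1+3+1+5)\epsilon=11\epsilon$. □

### B. Competing with the Whole Tree

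Assume (2), and let $\ell\ge\log L$. For a node $\theta$, let $L_\theta$ be the larger of $L_1(d)$ and half the longest side of $\theta$. The sides of $\theta$ are at least $1$ and differ by a factor of at most $2$. Hence, $L_\theta\le L$ and $L_\theta^d\le C\operatorname{vol}(\theta)$.

After centering and division by any $\delta\in\mathbb G$, the region $\theta$ lies in $[-L_\theta,L_\theta]^d$. We take the dictionary of Proposition 1 for $(L_\theta,\ell)$ and map it back. We then restrict its elements to $\theta$ and renormalize, which can only increase them. Call the result $\mathcal F_{\theta,\delta}$.

An element of the global dictionary $\mathcal F^*$ is specified by

- a partition $\mathcal P$;
- a bandwidth $\delta_\theta$ and a density in $\mathcal F_{\theta,\delta_\theta}$ for each $\theta\in\mathcal P$;
- region weights proportional to integers in $\{1,\ldots,n_{\mathcal P}+1\}$, where $n_{\mathcal P}=\lceil|\mathcal P|e^\ell\rceil$.

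There are at most $2^{2^D}$ partitions, and $|\mathcal P|\le2^D\le(2L)^d$. Therefore,

$$
\log|\mathcal F^*|\le2^D+\max_{\mathcal P}\sum_{\theta\in\mathcal P}\big(\log|\mathbb G|+C\ell\operatorname{vol}(\theta)+C\ell\big)\le CL^d\ell .
$$

Every $q\in\mathcal F^*$ satisfies $|\log q|\le\Lambda$ on $S$, where $\Lambda=e^{C\ell}$. Our predictor is Algorithm 1 with the rewards $(\log q+\Lambda)/(2\Lambda)$, $q\in\mathcal F^*$, and with $1/\epsilon=\lceil\Lambda e^\ell\rceil$.

**Theorem 2.** *Assume (2), and let $\ell\ge\log L$. This predictor uses at most $CL^d\ell$ bits. For every $T$ and every fixed sequence in $S$, it satisfies*

$$
R(T)\le(Ce^{-\ell}-ce^{-20L})T+C',
$$

*where $C'$ depends on neither $T$ nor the sequence. In particular, $\ell=21L$ gives $R(T)\le C'-ce^{-20L}T$ with $O(L^{d+1})$ bits. Moreover,*

$$
B^*(\varepsilon)=\Theta\big(L^d\min\{L,\log(1/\varepsilon)\}\big),\qquad0\le\varepsilon\le L^{-5d}. \tag{14}
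$$

*Proof of Theorem 2.* The memory is $O(\log(|\mathcal F^*|/\epsilon))=O(L^d\ell)$. Fix a competitor $(\mathcal P,\delta)$ and a scale $j$. Let $T_\theta$ be the number of instances in $\theta$. Except at first visits, (1) is the product of the past frequency of $\theta$ and the KDE of the subsequence that falls in $\theta$. We treat these two factors separately.

The product of the frequency factors is at most $T^{|\mathcal P|}\prod_\theta T_\theta!/T!$. By Stirling's formula, its logarithm is at most

$$
\sum_\theta T_\theta\log(T_\theta/T)+O(\log(T+1)).
$$

On each long block, the block's own region frequencies $\pi_\theta$ give at least the likelihood given by the weights $T_\theta/T$. The weights proportional to $1+\lfloor n_{\mathcal P}\pi_\theta\rfloor$ are available in $\mathcal F^*$, and they are at least $\pi_\theta/(1+e^{-\ell})$. Thus, the frequency factors cost us at most $e^{-\ell}T+O(\log(T+1))$.

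The long blocks divide the subsequence in each $\theta$ into blocks of length at most $U^{2k}$. We apply Proposition 1 in each region, use $L_\theta\le L$, and add the results. This gives

$$
\sum_{I\text{ long}}\max_{q\in\mathcal F^*}\sum_{t\in I}\log q(x_t)\ge\sum_{t\le T}\log\hat f_t^{\mathcal P,\delta}(x_t)+(ce^{-20L}-Ce^{-\ell})T-O(\log(T+1)).
$$

The bound is uniform over the sequence and over the finitely many competitors and scales. By Lemma 5, selection costs at most $22\Lambda\epsilon T\le22e^{-\ell}T$, plus a constant. Halving $c$ and increasing $C'$ absorbs the logarithmic term. This proves the regret bound.

For (14), take $\ell=21L$ if $\varepsilon<e^{-L}$, and take $\ell=\log(C/\varepsilon)$ otherwise. The matching lower bound is (6). □

**Remark:** Our bound on $C'$ is doubly exponential in the number of bits, because Algorithm 1 draws from exponentially many time scales. Theorem 2 settles the memory requirement, but it does not provide a practical detector.

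## VI. Conclusion

We determined the memory needed to compete with exact hierarchical Gaussian KDEs, in fixed dimension, for large $L$ and under (2). The two properties sought in [1], no growing storage and bounded regret, can hold together against the uncompressed estimators. They require and admit $\Theta(L^{d+1})$ bits, and a sufficiently small constant fraction of this memory forces linear regret. The optimal predictor does not reproduce the KDE. It uses the disagreement between the data and the KDE to pay for its own coarse description. Whether the same memory suffices with fast updates and a moderate additive constant, or with a deterministic predictor, remains open.
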